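# A Gaussian Tail Bound for Mirror Ascent Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mirror Ascent Boosting framework of Naghibi and Pfister turns weak hypotheses with edges $\gamma_t$ into a vote with training error at most $e^{-V/2}$, where $V=\sum_t\gamma_t^2$. We lower this bound to $O(e^{-V/2}/\sqrt V)$, which is the best possible order in $V$. Our booster is told its target error but nothing about the edges, and it queries only smooth distributions. For small edges, its error is within a factor $e/2$ of the lower bound for all boosters, and its number of rounds to a positive soft margin is optimal including the leading constant. We also construct an optimal mirror map for every convex constraint on the distributions.

## 1 Introduction

A booster repeatedly hands a distribution over the training sample to a weak learner and combines the answers in a vote. We ask how fast the training error $\epsilon$ can fall as a function of the edges $\gamma_t$ of these answers. Two lines of work address this question.

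The first is built on exponential weights. AdaBoost [2] needs no advance knowledge of the edges and guarantees $\epsilon\le\prod_t\sqrt{1-\gamma_t^2}$. Naghibi and Pfister [1] derive from mirror descent a framework, MABoost, in which the distributions can be confined to a convex set. With $V=\sum_t\gamma_t^2$, their main theorem gives $\epsilon\le1/(1+V)$ for the quadratic mirror map and

$$\epsilon\le e^{-V/2}\tag{1}$$

for the negative entropy. Down to error $1/k$, bound (1) survives when no example may receive more than $k$ times its uniform weight. Such smooth distributions are used for noise tolerance [3, 4], soft margins [5, 6] and hard-core sets [7, 8]. Later analyses of adaptive and smooth boosting, such as [9, 10, 11], do not go below these entropic rates.

The second line treats boosting as a game. Freund's boost-by-majority [12] is minimax optimal when a common edge and the number of rounds are known in advance. For small edges its error is the Gaussian tail $Q(\sqrt V)$, of order $e^{-V/2}/\sqrt V$. However, it neither adapts to the edges nor enforces a prescribed constraint on its distributions. BrownBoost [13] is an adaptive version derived in a continuous-time limit. One implementation of it provably takes polynomial time, but we know of no finite-step guarantee for it that matches even (1) for arbitrary edges. Faster boosters exist under structural assumptions on the weak hypotheses or the target class [14, 15]. We make no such assumption.

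Is the missing factor $\sqrt V$ in (1) the price of adaptivity, or the price of smoothness? We show that it is neither.

### 1.1 Our Results

We change the mirror map and add a rescaling step to MABoost. Let $\kappa(k)$ be the mean of the top $1/k$ fraction of a standard Gaussian, so that $\kappa(k)^2=2\log k-\log\log k+O(1)$.

**(I)** For every sequence of edges, the new booster reaches error below $1/k$ with $k$-smooth distributions as soon as $V\ge\kappa(k)^2+\delta$. Here $\delta<1.72$, and $\delta\to0$ for small edges. This replaces (1) by

$$\epsilon<e\,Q\big(\sqrt{V-\delta}\big)=O\big(e^{-V/2}/\sqrt V\big)$$

(Theorem 1). Shifting the threshold of the vote halves this bound (Theorem 3). No booster can guarantee less than $Q(\sqrt V)$.

**(II)** A soft margin within $\nu$ of the smallest edge takes $\kappa(k)^2/\nu^2+O(\log(2/\nu))$ rounds (Theorem 2). SoftBoost's bound is $2\log(k)/\nu^2$ [5]. The constant $\kappa(k)^2$ is optimal for every $k$ (Theorem 4).

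**(III)** Every convex constraint set has a mirror map that attains the optimal leading constant on large samples made of copies of that constraint (Theorem 5).

The table gives the value of $V$ needed for error $\epsilon$ in the limit of small edges.

| | General $\epsilon$ | $\epsilon=0.1$ | $\epsilon=0.01$ |
|---|---|---|---|
| MABoost, AdaBoost | $2\log(1/\epsilon)$ | 4.61 | 9.21 |
| Entropy with shifted threshold | $2\log(1/(2\epsilon))$ | 3.22 | 7.82 |
| Theorem 1 | $\kappa(1/\epsilon)^2$ | 3.08 | 7.10 |
| Theorem 3 | $\kappa(1/(2\epsilon))^2$ | 1.96 | 5.86 |
| Lower bound for all boosters [12] | $Q^{-1}(\epsilon)^2$ | 1.64 | 5.41 |

The improvement has two limits. First, the factor $\sqrt V$ is gained at a target error chosen in advance, although the earlier rounds still satisfy (1) up to a factor $e^{\delta/2}$. Second, our bound is optimal as a function of $V$. When $\sum_t\gamma_t^4$ is much larger than $\log V$, AdaBoost's product bound is smaller than ours.

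Several ingredients come from earlier work. Our mirror map is built from the Gaussian isoperimetric function, which Mertens and Zamir [16] found as the maximal variation of a bounded martingale. De Meyer [17] explained their result through the central limit theorem. Negrea et al. [18] use regularizers of similar root-logarithmic growth, under a related self-bounding condition, to obtain quantile regret of the optimal order. Mirror maps were built from extremal martingales in [19, 20], with a logarithmic and a constant loss respectively. Rescaling the current combination is familiar from [21], and the shifted threshold is Holenstein's device [7]. The main new tool is Lemma 4, which lets such a map take finite, adaptively chosen steps at a bounded total loss.

## 2 Preliminaries

We follow the notation of [1]. The sample is $(\mathbf x_i,a_i)$, $1\le i\le N$, with $a_i\in\{-1,+1\}$. A weak hypothesis $h$ takes values in $[-1,1]$. Its loss vector $\mathbf d$ has entries $d_i=-a_ih(\mathbf x_i)$. Its edge under a distribution $\mathbf w$ is $\gamma=-\mathbf w^\top\mathbf d$, and a weak learner returns positive edges. The error of a real function $H$ is the fraction of examples with $a_iH(\mathbf x_i)\le0$, so ties count as mistakes.

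Let $\mathcal S$ be the probability simplex, and let $\mathcal K\subseteq\mathcal S$ be a compact convex set with more than one point. The *$\mathcal K$-margin* of $H$ is $\min_{\mathbf w\in\mathcal K}\sum_iw_ia_iH(\mathbf x_i)$. For the set of $k$-smooth distributions,

$$\mathcal S_k=\{\mathbf w\in\mathcal S:w_i\le k/N\text{ for all }i\},$$

it is called the *soft margin*. A positive soft margin implies error below $1/k$, because otherwise the uniform distribution on the mistakes would lie in $\mathcal S_k$.

Let $Z$ be standard normal with density $\varphi$, and let $Q(u)=\Pr(Z>u)$. The Gaussian isoperimetric function is $I(p)=\varphi(Q^{-1}(p))$, with $I(0)=I(1)=0$. Differentiation gives

$$I'(p)=Q^{-1}(p),\qquad I''(p)=-1/I(p).\tag{2}$$

For $k\ge1$ put $\kappa(k)=kI(1/k)=\mathbb E[Z\mid Z>Q^{-1}(1/k)]$. This function increases from $\kappa(1)=0$ to infinity.

**Lemma 1.** *Let $k>1$ and $u=Q^{-1}(1/k)$. Then*

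$$0<\frac{d\,\kappa(k)^2}{d\log k}<2,\qquad\frac1k\le e\,Q(\kappa(k)).$$

*For $k\ge2$ we have $u^2<\kappa(k)^2<u^2+2$, and hence $\kappa(k)^2=2\log k-\log\log k+O(1)$.*

The following condition takes the place of strong convexity. It asks for more curvature where the potential is smaller.

**Definition 1 (Admissible potential).** *An upper semicontinuous concave function $A:\mathcal K\to[0,\infty)$ is admissible if, for all distinct $\mathbf p,\mathbf q\in\mathcal K$, the function $g(\theta)=A(\mathbf p+\theta(\mathbf q-\mathbf p))$ satisfies*

$$-g(\theta)g''(\theta)\ge\|\mathbf q-\mathbf p\|_1^2\quad\text{for almost every }\theta\in(0,1).\tag{3}$$

Our mirror map is $-A$. Its conjugate and its weight map are

$$F(\mathbf z)=\max_{\mathbf w\in\mathcal K}\{\mathbf w^\top\mathbf z+A(\mathbf w)\},\qquad\Pi(\mathbf z)=\arg\max_{\mathbf w\in\mathcal K}\{\mathbf w^\top\mathbf z+A(\mathbf w)\}.$$

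The maximizer is unique because (3) makes $A$ strictly concave.

**Lemma 2 (Gaussian potential).** *Let $c_1,\dots,c_N>0$ have sum $k>1$, and let $\mathcal K=\{\mathbf w\in\mathcal S:w_i\le c_i\text{ for all }i\}$. Then*

$$A(\mathbf w)=\sum_ic_i\,I(w_i/c_i)$$

*is admissible and has maximum $\kappa(k)$. Moreover, $\Pi(\mathbf z)_i=c_iQ(\tau-z_i)$, where $\tau$ makes the weights sum to one.*

The choice $c_i=k/N$ gives $\mathcal S_k$.

**Lemma 3 (Rescaling).** *Let $A$ be admissible. Then $A(\Pi(\mathbf z))>0$ for every $\mathbf z$. If $F(\mathbf y)\le r$ and $\max_{\mathbf w\in\mathcal K}\mathbf w^\top\mathbf y\ge0$, there is a smallest $s\ge1$ with $A(\Pi(s\mathbf y))\le r$. This $s$ also satisfies $F(s\mathbf y)\le r$.*

**Lemma 4 (One step).** *Let $A$ be admissible, $\mathbf p=\Pi(\mathbf z)$, $\mathbf q\in\mathcal K$ and $\eta>0$. Then*

$$A(\mathbf q)+\Big(1+\frac{\eta^2}6\Big)\mathbf z^\top(\mathbf q-\mathbf p)+\eta\|\mathbf q-\mathbf p\|_1\le\Big(1+\frac{\eta^2}2\Big)A(\mathbf p)-G\tag{4}$$

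*holds with $G=0$. For a Gaussian potential it also holds with*

$$G=\frac{\eta^4}{3(1+4\eta^2)}\Big(A(\mathbf p)-\frac{17}4\Big).\tag{5}$$

Logarithms are natural and $\log^+=\max(\log,0)$. Proofs not given in the text are in the Supplement.

## 3 Boosting Framework

The algorithm is a lazy mirror ascent that maintains a decreasing level $r_t$. The level sets the step size, and a rescaling keeps the potential of the queried distribution at or below it.

---

**Algorithm 1: Rescaled MABoost**

**Input:** a set $\mathcal K$ and an admissible potential $A$. Set $\mathbf z_1=\mathbf 0$ and $r_1=\max_{\mathcal K}A$.

**For** $t=1,2,\dots$ **do**

(a) Query $\mathbf w_t=\Pi(\mathbf z_t)$. Receive $h_t$ with loss vector $\mathbf d_t$ and edge $\gamma_t$.

(b) Set $\eta_t=\gamma_t/r_t$ and $\mathbf y_t=(1+\eta_t^2/6)\,\mathbf z_t+\eta_t\mathbf d_t$.

(c) Stop if $\mathbf w^\top\mathbf y_t<0$ for all $\mathbf w\in\mathcal K$.

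(d) Lower the level:

$$r_{t+1}=\begin{cases}\sqrt{r_t^2-\gamma_t^2}&\text{if $A$ is Gaussian and $r_t\ge8$ (lossless round),}\\ r_t-\gamma_t^2/(2r_t)&\text{otherwise (ordinary round).}\end{cases}$$

(e) Set $\mathbf z_{t+1}=s\mathbf y_t$ for the smallest $s\ge1$ with $A(\Pi(s\mathbf y_t))\le r_{t+1}$.

**Output after round $T$:** the sign of $H_T=\sum_t\alpha_th_t$, where $\alpha_t>0$ are the coefficients in $\mathbf y_T=\sum_t\alpha_t\mathbf d_t$ produced by (b) and (e).

---

The entries of $\mathbf y_T$ are $-a_iH_T(\mathbf x_i)$, so the algorithm stops exactly when its vote has positive $\mathcal K$-margin. With a Gaussian potential, a round requires two nested scalar searches, for $s$ and $\tau$, and each function evaluation takes $O(N)$ operations. We assume that these searches are exact.

**Theorem 1.** *Let $k>1$ and run Algorithm 1 on $\mathcal S_k$ with the Gaussian potential. Suppose it receives $T$ hypotheses with edges $\gamma_1,\dots,\gamma_T$, and let $\epsilon$ be the error of $H_T$. For any $\bar\gamma\in(0,1]$ put*

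$$V=\sum_{t=1}^T\min(\gamma_t,\bar\gamma)^2,\qquad\delta=\frac{\bar\gamma^2}2\log\frac{31}{\bar\gamma}<1.72.$$

*(a) If $V\ge\kappa(k)^2+\delta$, the algorithm has stopped with positive soft margin, and*

$$\epsilon<\frac1k\le e\,Q(\kappa(k)).$$

*(b) If $\epsilon\ge1/k$, then*

$$V\le\kappa(k)^2-\kappa(k\epsilon)^2+\delta.$$

*If in addition $\kappa(k\epsilon)\ge8$, the term $\delta$ can be dropped.*

The number $\bar\gamma$ appears only in the analysis. Taking $\bar\gamma=1$ or $\bar\gamma=\max_t\gamma_t$ gives $V=\sum_t\gamma_t^2$. We note three consequences.

First, given a budget $V_0>\delta$, choose $k$ with $\kappa(k)^2=V_0-\delta$. By the time $V$ reaches $V_0$, the algorithm has stopped with

$$\epsilon<e\,Q\big(\sqrt{V_0-\delta}\big)\le\frac{2.6}{\sqrt{V_0-\delta}}\,e^{-V_0/2}.\tag{6}$$

Second, if all edges are at least some unknown $\gamma$, then taking $\bar\gamma=\gamma$ bounds the number of rounds by

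$$\Big\lceil\frac{\kappa(k)^2}{\gamma^2}+\frac12\log\frac{31}\gamma\Big\rceil.\tag{7}$$

Third, Lemma 1 gives $\kappa(k)^2-\kappa(k\epsilon)^2\le2\log(1/\epsilon)$, strictly so when $\epsilon<1$. If $k>N$ is so large that $\kappa(k/N)\ge8$, part (b) therefore gives (1) in every round. Thus Theorem 1 contains the bound of [1].

*Proof.* The first two steps apply to every admissible potential.

*Step 1: the invariant.* We show that at the start of every round

$$F(\mathbf z_t)\le r_t,\qquad0<A(\mathbf w_t)\le r_t.\tag{8}$$

This holds for $t=1$. Assume it for $t$, and write $\eta=\eta_t$ and $r=r_t$. For $\mathbf q\in\mathcal K$,

$$\mathbf q^\top\mathbf d_t\le-\gamma_t+\|\mathbf q-\mathbf w_t\|_1.\tag{9}$$

Combine (9) with (4) for $\mathbf p=\mathbf w_t$, and maximize over $\mathbf q$:

$$\begin{aligned}F(\mathbf y_t)&\le\Big(1+\frac{\eta^2}6\Big)\mathbf z_t^\top\mathbf w_t+\Big(1+\frac{\eta^2}2\Big)A(\mathbf w_t)-\eta\gamma_t-G\\&=\Big(1+\frac{\eta^2}6\Big)F(\mathbf z_t)+\frac{\eta^2}3A(\mathbf w_t)-\eta^2r-G.\end{aligned}$$

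In an ordinary round take $G=0$. Then (8) gives $F(\mathbf y_t)\le r(1-\eta^2/2)=r_{t+1}$.

In a lossless round take $G$ from (5). The total coefficient of $A(\mathbf w_t)$ remains positive, so we may again replace $A(\mathbf w_t)$ by $r$. Since $r\ge8$ and $\eta\le1/8$,

$$\frac{1-17/(4r)}{3(1+4\eta^2)}\ge\frac5{34}>\frac17,\qquad1-\frac{\eta^2}2-\sqrt{1-\eta^2}=\frac{\eta^4}{2\big(1+\sqrt{1-\eta^2}\big)^2}\le\frac{\eta^4}7.$$

Hence

$$F(\mathbf y_t)\le r\Big(1-\frac{\eta^2}2-\frac{\eta^4}7\Big)\le r\sqrt{1-\eta^2}=r_{t+1}.$$

In both cases $F(\mathbf y_t)\le r_{t+1}$. If the algorithm does not stop, Lemma 3 shows that step (e) is well defined and that (8) holds for $t+1$.

*Step 2: summing the edges.* Suppose the algorithm does not stop in rounds $1,\dots,T$, so that $r_{T+1}>0$. In a lossless round, $\gamma_t^2=r_t^2-r_{t+1}^2$. In an ordinary round put

$$\Delta_t=\frac{\min(\gamma_t,\bar\gamma)^2}{2r_t}\le r_t-r_{t+1}.$$

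Then

$$\min(\gamma_t,\bar\gamma)^2=r_t^2-(r_t-\Delta_t)^2+\Delta_t^2\le r_t^2-r_{t+1}^2+\Delta_t^2.$$

From $\Delta_t\le r_t$ and $2r_t\Delta_t\le\bar\gamma^2$ we get $\Delta_t\le\min\{\bar\gamma/\sqrt2,\ \bar\gamma^2/(2r)\}$ for all $0<r\le r_t$. Therefore

$$\Delta_t^2\le\int_{r_{t+1}}^{r_t}\min\Big\{\frac{\bar\gamma}{\sqrt2},\frac{\bar\gamma^2}{2r}\Big\}\,dr.$$

The intervals $(r_{t+1},r_t]$ of the ordinary rounds are disjoint. They lie in $(0,R]$, where $R=r_1$ in general and $R=8$ for a Gaussian potential. Summing and integrating gives

$$V\le r_1^2-r_{T+1}^2+\frac{\bar\gamma^2}2\Big(1+\log^+\frac{\sqrt2R}{\bar\gamma}\Big).\tag{10}$$

The last term is absent if all rounds are lossless.

*Step 3: the error.* For the Gaussian potential $r_1=\kappa(k)$, and the last term of (10) is at most $\delta$ because $8\sqrt2\,e<31$. So $V<\kappa(k)^2+\delta$ as long as the algorithm has not stopped. With Lemma 1, this proves (a).

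For (b) we use the comparator of [1], the uniform distribution $\mathbf w^*$ on the mistakes of $H_T$. If $\epsilon\ge1/k$, then $\mathbf w^*\in\mathcal S_k$ and $\mathbf w^{*\top}\mathbf y_T\ge0$. Thus the algorithm has not stopped, and

$$\kappa(k\epsilon)=k\epsilon\,I\Big(\frac1{k\epsilon}\Big)=A(\mathbf w^*)\le F(\mathbf y_T)\le r_{T+1}.$$

Substitute this in (10). If $\kappa(k\epsilon)\ge8$, then all levels are at least 8 and all rounds were lossless. ∎

Shifting the loss vectors gives a margin theorem.

**Theorem 2.** *Let $\nu\in(0,1]$. In the algorithm of Theorem 1, replace $\mathbf d_t$ by $\mathbf d_t+(\gamma_t-\nu)\mathbf 1$, and use $\nu$ as the edge in steps (b) and (d). The algorithm stops after at most*

$$\Big\lceil\frac{\kappa(k)^2}{\nu^2}+\frac12\log\frac{31}\nu\Big\rceil$$

*rounds, and $H_T/\sum_t\alpha_t$ then has soft margin greater than $\min_t\gamma_t-\nu$.*

For $k=N$ the soft margin is the usual minimum margin. The gap is then $(1+o(1))\kappa(N)/\sqrt T$, without the factor $\log T$ of [1, Theorem 2].

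**Observations.** Inequality (10) is a stopping guarantee for any set $\mathcal K$ that carries an admissible potential. Also, for a Gaussian potential it depends on the caps $c_i$ only through their sum. We use both facts below.

### 3.1 Smooth Boosting

A positive soft margin says more than an error bound. Holenstein's rounding [7] turns the difference into a factor of two.

**Theorem 3.** *When the algorithm of Theorem 1 stops, there is a threshold $b$, found by sorting the values $H_T(\mathbf x_i)$, for which $H_T-b$ has error below $1/(2k)$. In particular, (6) improves to*

$$\epsilon<\frac e2\,Q\big(\sqrt{V_0-\delta}\big).$$

Smoothness $1/(2\epsilon)$ for error $\epsilon$ corresponds to the optimal density in the hard-core lemma [7, 8].

The next theorem shows that Theorems 1–3 leave little room. Its first part is Freund's lower bound [12], which we include for completeness. The second part applies the same idea to soft margins.

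**Theorem 4.** *Fix $V>0$ and $k>1$. For an integer $n\ge2$ let $\gamma=1/n$ and $T=\lceil V/\gamma^2\rceil$. There are a sample and a weak learner with $\pm1$-valued hypotheses of edge at least $\gamma$ such that, for every booster, smooth or not, the following hold as $n\to\infty$.*

*(a) Every function of $h_1(\mathbf x),\dots,h_T(\mathbf x)$ has error at least $Q(\sqrt V)-o(1)$.*

*(b) Every convex combination of $h_1,\dots,h_T$ has soft margin at most $\big(\sqrt V-\kappa(k)+o(1)\big)/\sqrt T$.*

By (a), the order of (6) is optimal, and for small edges Theorem 3 is within a factor $e/2<1.36$ of optimal. By (b), the constant $\kappa(k)^2$ cannot be lowered in the soft-margin guarantees of (7) and Theorem 2.

### 3.2 Combining Datasets

Suppose the sample is partitioned into datasets of sizes $N_1,\dots,N_J$, with target errors $\epsilon_1,\dots,\epsilon_J\in(0,1)$. Give each example of dataset $j$ the cap $c_i=1/(\epsilon_jN_j)$ and use the Gaussian potential. By (10), Algorithm 1 has stopped once

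$$V\ge\kappa\Big(\sum_j\frac1{\epsilon_j}\Big)^2+\delta.$$

Its error on every dataset $j$ is then below $\epsilon_j$. Otherwise the uniform distribution on the mistakes in that dataset would respect the caps and contradict the stopping condition.

### 3.3 Boosting with General Constraints

For a fixed sample size and very small edges, cutting-plane methods need far fewer than $1/\gamma^2$ rounds. To speak of an optimal constant, we must therefore let the sample grow. On $m$ blocks of $N$ examples, define

$$\mathcal K^m=\Big\{\tfrac1m(\mathbf w^1,\dots,\mathbf w^m):\mathbf w^1,\dots,\mathbf w^m\in\mathcal K\Big\}.$$

Let $\mathrm{Reg}_n(\mathcal K)$ be the minimax regret of $n$ rounds of online linear optimization over $\mathcal K$ with payoff vectors in $[-1,1]^N$.

**Theorem 5.** *For every $\mathcal K$ there is a number $\rho=\rho(\mathcal K)>0$ with the following properties.*

*(a) For every $m\ge1$, the set $\mathcal K^m$ has an admissible potential with maximum $\rho$. With this potential, and with $V$ and $\bar\gamma$ as in Theorem 1, Algorithm 1 has stopped with positive $\mathcal K^m$-margin once*

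$$V\ge\rho^2+\frac{\bar\gamma^2}2\Big(1+\log^+\frac{\sqrt2\rho}{\bar\gamma}\Big).$$

*(b) Let $0<V<\rho^2$, let $\gamma$ be small enough, and let $m$ be large enough given $\gamma$. Every booster confined to $\mathcal K^m$ can be given $\lceil V/\gamma^2\rceil$ answers of edge at least $\gamma$, no convex combination of which has positive $\mathcal K^m$-margin.*

*(c) $\rho\le\liminf_n\mathrm{Reg}_n(\mathcal K)/\sqrt n$.*

To compare with [1], take any mirror map that is 1-strongly convex for a norm with $\|\mathbf d\|_*^2\le L$ on the cube. Let $B$ be its largest Bregman divergence from the starting point to a point of $\mathcal K$. The analysis of [1] yields a positive $\mathcal K$-margin when $V>2LB$. Mirror descent has regret at most $\sqrt{2LBn}$, so (c) gives $\rho^2\le2LB$. The leading constant in (a) is thus at least as good as that of every mirror map in the original framework.

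## 4 Conclusion and Discussion

Replacing strong convexity by condition (3), and rescaling the vote after each step, lowers the error of mirror ascent boosting from $e^{-V/2}$ to a constant multiple of the Gaussian tail. Adaptivity and smoothness together therefore cost only a constant factor over the best bound in terms of $V$. For soft margins, the leading constant in the number of rounds is exactly $\kappa(k)^2$.

Some questions remain. We do not know whether the factor $e/2$ in Theorem 3 is forced by smoothness. We have not shown that the factor $1/\sqrt V$ can be combined with $\prod_t\sqrt{1-\gamma_t^2}$ when the edges are large and unknown. Finally, the potential in Theorem 5 is defined by a limit, and we give no efficient way to compute it for general $\mathcal K$.

## Supplement

We use two standard facts about a concave function $g$ on an interval. It has a second-order Taylor expansion at almost every point. Its distributional second derivative is $g''(\theta)\,d\theta$ plus a nonpositive singular measure.

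### Proof of Lemma 1

Write $\kappa=\kappa(k)$. By (2), $d\kappa/d\log k=\kappa-u>0$. Also

$$0<\operatorname{Var}(Z\mid Z>u)=1-\kappa(\kappa-u).$$

These give the bounds on $d\kappa^2/d\log k=2\kappa(\kappa-u)$.

Given $Z>u$, the ratio $Q(Z)/Q(u)$ is uniform on $(0,1)$. Since $\log Q$ is concave, Jensen's inequality gives

$$\log Q(\kappa)\ge\mathbb E[\log Q(Z)\mid Z>u]=\log(1/k)-1.$$

For $k\ge2$ we have $0\le u<\kappa$, so $0<\kappa^2-u^2\le2\kappa(\kappa-u)<2$. The asymptotic formula follows from $Q(u)\sim\varphi(u)/u$. ∎

### Proof of Lemma 2

Let $\mathbf v=\mathbf q-\mathbf p$ and $J_i=c_iI((p_i+\theta v_i)/c_i)$. For $\theta\in(0,1)$, we have $J_i>0$ whenever $v_i\ne0$. By (2) and the Cauchy–Schwarz inequality,

$$-gg''=\Big(\sum_iJ_i\Big)\Big(\sum_{i:v_i\ne0}\frac{v_i^2}{J_i}\Big)\ge\|\mathbf v\|_1^2.$$

As $\tau$ increases, $\sum_ic_iQ(\tau-z_i)$ decreases from $k$ to 0, so exactly one $\tau$ normalizes it. The resulting weights satisfy $z_i+I'(w_i/c_i)=\tau$ for all $i$, which is the optimality condition for $\Pi(\mathbf z)$. At $\mathbf z=\mathbf 0$ they equal $c_i/k$, so $\max A=kI(1/k)$. ∎

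### Proof of Lemma 3

Let $\mathbf p=\Pi(\mathbf z)$, choose $\mathbf q\ne\mathbf p$ in $\mathcal K$, and let $g$ be as in Definition 1. Put $\ell=\|\mathbf q-\mathbf p\|_1$ and $b=-\mathbf z^\top(\mathbf q-\mathbf p)$. The function $g$ is continuous on $[0,1]$, being concave and upper semicontinuous. Optimality of $\mathbf p$ gives

$$g(\theta)\le g(0)+b\theta,\qquad g'(0+)\le b.\tag{11}$$

Suppose $g(0)=0$. Then (3) forces $b>0$ and $-g''(\theta)\ge\ell^2/(b\theta)$ almost everywhere. Integrating gives $g'(0+)=\infty$, which contradicts (11). Hence $A(\Pi(\mathbf z))>0$.

The finite convex function $F$ has the single subgradient $\Pi(\mathbf z)$ at each $\mathbf z$, so it is continuously differentiable. Put $f(s)=F(s\mathbf y)$. The assumption on $\mathbf y$ gives $f(s)\ge0$ for $s\ge0$. The function

$$A(\Pi(s\mathbf y))=f(s)-sf'(s)$$

is continuous, and

$$\frac d{ds}\,\frac{f(s)-r}s=\frac{r-A(\Pi(s\mathbf y))}{s^2}.$$

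The ratio $(f(s)-r)/s$ is nonpositive at $s=1$, and it strictly decreases as long as $A(\Pi(s\mathbf y))>r$. If that lasted for all $s\ge1$, the ratio would be at most a negative constant for $s\ge2$. Then $f(s)\to-\infty$, a contradiction. So there is a first $s\ge1$ with $A(\Pi(s\mathbf y))\le r$, and the ratio is still nonpositive there. ∎

### Proof of Lemma 4

*General potential.* The case $\mathbf q=\mathbf p$ is trivial. Otherwise take $g,\ell,b$ as in (11). For almost every $\theta$,

$$-g''(\theta)\ge\frac{\ell^2}{g(\theta)}\ge2\eta\ell-\eta^2g(\theta)\ge2\eta\ell-\eta^2\big(g(0)+b\theta\big).$$

Taylor's formula gives

$$g(1)\le g(0)+b+\int_0^1(1-\theta)g''(\theta)\,d\theta\le\Big(1+\frac{\eta^2}2\Big)g(0)+\Big(1+\frac{\eta^2}6\Big)b-\eta\ell.\tag{12}$$

This is (4) with $G=0$.

*A scalar inequality.* Let $P(\zeta)=1+\zeta+\zeta^2/3$, which is positive. We claim that for all real $\zeta$,

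$$P(\zeta)-e^{\zeta-\zeta^2/6}\ge\frac{\zeta^4}{12(4+\zeta^2)}.\tag{13}$$

Put $E(\zeta)=\log P(\zeta)-\zeta+\zeta^2/6$. Then $E(0)=0$ and $E'(\zeta)=\zeta^3/(9P(\zeta))$. Jensen's inequality for the density $4\sigma^3$ on $[0,1]$ gives

$$E(\zeta)=\frac{\zeta^4}{36}\int_0^1\frac{4\sigma^3}{P(\sigma\zeta)}\,d\sigma\ge\frac{\zeta^4}{36\big(1+\frac45\zeta+\frac29\zeta^2\big)}\ge\frac{\zeta^4}{48P(\zeta)}.$$

The last step uses

$$\tfrac43P(\zeta)-\big(1+\tfrac45\zeta+\tfrac29\zeta^2\big)=\tfrac29\big(\zeta+\tfrac65\big)^2+\tfrac1{75}>0.$$

The left side of (13) equals

$$P(1-e^{-E})\ge\frac{PE}{1+E}\ge\frac{\zeta^4}{48+\zeta^4/P}.$$

Since $12P-\zeta^2=3(\zeta+2)^2\ge0$, we have $\zeta^4/P\le12\zeta^2$. This proves (13).

*One coordinate of the Gaussian potential.* Let $p=Q(u)\in(0,1)$, $q\in[0,1]$ and $v=q-p$. We show that

$$I(q)-\Big(1+\frac{\eta^2}6\Big)uv+\eta|v|\le\Big(1+\frac{\eta^2}2-\frac{\eta^4\,\mathbb 1[u\ge4]}{3(1+4\eta^2)}\Big)I(p).\tag{14}$$

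By (2) and concavity, $g(\theta)=I(p+\theta v)$ satisfies $-gg''=v^2$ and also (11) with $b=uv$. Hence (12) with $\ell=|v|$ gives (14) when $u<4$.

Let $u\ge4$ and put $\omega=uv/I(p)$. The tangent bound $0\le I(q)\le I(p)+uv$ shows that $\omega\ge-1$. By Taylor's formula and the tangent bound at $p+\theta v$,

$$\begin{aligned}I(p)+uv-I(q)&=\int_0^1\frac{(1-\theta)v^2}{I(p+\theta v)}\,d\theta\ge\int_0^1\frac{(1-\theta)v^2}{I(p)+\theta uv}\,d\theta\\&=\frac{I(p)}{u^2}\big[(1+\omega)\log(1+\omega)-\omega\big].\end{aligned}$$

By Fenchel's inequality, the bracket is at least $\mu\omega-(e^\mu-1-\mu)$ for every real $\mu$. Choose $\zeta=\pm\eta u$ with $\zeta v\ge0$, and take $\mu=\zeta-\zeta^2/6$. Then

$$\frac{I(p)}{u^2}\,\mu\omega=\eta|v|-\frac{\eta^2}6uv.$$

By (13) and $\zeta^2\ge16\eta^2$,

$$\frac{e^\mu-1-\mu}{u^2}\le\frac{\eta^2}2-\frac{\eta^2\zeta^2}{12(4+\zeta^2)}\le\frac{\eta^2}2-\frac{\eta^4}{3(1+4\eta^2)}.$$

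Together these give (14).

*Summing the coordinates.* By Lemma 2, $p_i/c_i=Q(u_i)$ with $u_i=\tau-z_i$. Apply (14) to $p_i/c_i$ and $q_i/c_i$, multiply by $c_i$, and sum. Both vectors have total mass one, so

$$\sum_iu_i(q_i-p_i)=-\mathbf z^\top(\mathbf q-\mathbf p).$$

If $u_i<4$, Lemma 1 gives

$$c_iI(p_i/c_i)=p_i\,\kappa\big(1/Q(u_i)\big)\le p_i\,\kappa\big(1/Q(4)\big)\le\sqrt{18}\,p_i\le\tfrac{17}4p_i.$$

The coordinates with $u_i\ge4$ therefore contribute at least $A(\mathbf p)-17/4$ to $A(\mathbf p)$. This yields (4) with $G$ as in (5). ∎

### Proof of Theorem 2

Steps 1 and 2 of the proof of Theorem 1 use the loss vector only through (9), and the edge only as a number in $(0,1]$. The shifted vector satisfies (9) with $\nu$ in place of $\gamma_t$. Applying (10) with $\bar\gamma=\nu$ gives the bound on the number of rounds.

When the algorithm stops, every $\mathbf w\in\mathcal S_k$ satisfies

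$$\sum_iw_ia_iH_T(\mathbf x_i)=-\sum_t\alpha_t\mathbf w^\top\mathbf d_t>\sum_t\alpha_t(\gamma_t-\nu).$$

Divide by $\sum_t\alpha_t$. ∎

### Proof of Theorem 3

Let $m_i=a_iH_T(\mathbf x_i)$. By linear programming duality, the soft margin equals

$$\max_\tau\Big\{\tau-\frac kN\sum_i(\tau-m_i)_+\Big\}.$$

It is positive, so some $\tau>0$ satisfies $\frac1N\sum_i(\tau-m_i)_+<\tau/k$.

Draw $b$ uniformly from $[-\tau,\tau]$. Example $i$ is a mistake of $H_T-b$ with probability $\Pr(m_i\le a_ib)\le(\tau-m_i)_+/(2\tau)$. The expected error is below $1/(2k)$, and hence so is the error of the best threshold. ∎

### Proof of Theorem 4

Take $N=2(2n)^T$ distinct examples, half with each label. After $t$ rounds, group the examples into cells according to their label and the values of $h_1,\dots,h_t$. Given the next query, make $h_{t+1}$ correct on the heaviest fraction $(n+1)/(2n)$ of each cell and wrong on the rest. By induction, the cell sizes after round $t$ are multiples of $(2n)^{T-t}$, so this is possible. The correctly classified examples carry weight at least $(1+\gamma)/2$, so the edge is at least $\gamma$.

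For a uniformly random example, the signs $\xi_t=a_ih_t(\mathbf x_i)$ have mean $\gamma$ and are independent of each other and of the label. Thus $Y=\sum_t\xi_t/\sqrt T$ converges in distribution to $\sqrt V+Z$, and its second moments are bounded.

(a) Under this joint law, the unweighted majority is the Bayes rule for predicting the label from $h_1,\dots,h_T$. Its error is at least $\Pr(Y<0)$, which tends to $Q(\sqrt V)$.

(b) The soft margin of $\sum_t\alpha_th_t$ is concave in $\alpha$. It depends only on the law of $\sum_t\alpha_t\xi_t$, so it is also symmetric in $\alpha$. Among convex combinations it is therefore largest at $\alpha_t=1/T$, where the margin of the random example is $Y/\sqrt T$.

Fix $\theta>\sqrt V-Q^{-1}(1/k)$. For large $n$, the uniform distribution on $\{Y\le\theta\}$ lies in $\mathcal S_k$. The soft margin is then at most $\mathbb E[Y\mid Y\le\theta]/\sqrt T$. Let $n\to\infty$, and then let $\theta$ decrease to $\sqrt V-Q^{-1}(1/k)$. The conditional mean tends to $\sqrt V-\kappa(k)$. ∎

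### Proof of Theorem 5

*The potential.* An *$n$-step scheme at* $\mathbf w\in\mathcal K$ is a finitely supported random tuple $(\mathbf W,\mathbf D_1,\dots,\mathbf D_n)$ with

$$\mathbf W\in\mathcal K,\quad\mathbb E\mathbf W=\mathbf w,\quad\mathbf D_j\in[-1,1]^N,\quad\mathbb E[\mathbf D_j\mid\mathbf D_1,\dots,\mathbf D_{j-1}]=\mathbf 0.$$

Its value is $\min_j\mathbb E[\mathbf W^\top\mathbf D_j]$. Let $\beta_n(\mathbf w)\ge0$ be the supremum of these values, and put

$$A^\circ(\mathbf w)=\liminf_{n\to\infty}\sqrt n\,\beta_n(\mathbf w),\qquad\rho=\sup_{\mathcal K}A^\circ.$$

A mixture of schemes is a scheme, so $\beta_n$ and $A^\circ$ are concave.

An online learner facing the payoffs $\mathbf D_j$ has expected gain zero, while the comparator $\mathbf W$ gains at least $n$ times the value in expectation. Hence $n\beta_n\le\mathrm{Reg}_n(\mathcal K)=O(\sqrt n)$. This shows that $\rho$ is finite and proves (c).

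*The curvature condition.* Let $\psi$ be an odd, nondecreasing, nonzero function with finitely many values. Let $\mathbf v\ne\mathbf 0$ be such that $\mathbf w+\psi(y)\mathbf v\in\mathcal K$ for all $y$. We build a scheme at $\mathbf w$ in two stages.

First draw fair signs $\xi_1,\dots,\xi_l$, put $Y=\sum_j\xi_j/\sqrt l$, and set $\mathbf D_j=\xi_j\operatorname{sign}(\mathbf v)$ for $j\le l$. Then continue with a nearly optimal $(n-l)$-step scheme at $\mathbf w+\psi(Y)\mathbf v$. Since $\mathbb E\psi(Y)=0$, the result is a scheme at $\mathbf w$. For $j\le l$, symmetry gives $\mathbb E[\mathbf W^\top\mathbf D_j]=\|\mathbf v\|_1\mathbb E[Y\psi(Y)]/\sqrt l$. Thus

$$\beta_n(\mathbf w)\ge\min\Big\{\frac{\|\mathbf v\|_1\mathbb E[Y\psi(Y)]}{\sqrt l},\ \mathbb E\,\beta_{n-l}\big(\mathbf w+\psi(Y)\mathbf v\big)\Big\}.$$

Put $X_1=\|\mathbf v\|_1\mathbb E[Z\psi(Z)]>0$ and $X_2=\mathbb E A^\circ(\mathbf w+\psi(Z)\mathbf v)$. Let $n\to\infty$ with $l/n\to\lambda\in(0,1)$. Only finitely many fixed points of $\mathcal K$ occur in the second expectation, so the central limit theorem gives

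$$A^\circ(\mathbf w)\ge\min\Big\{\frac{X_1}{\sqrt\lambda},\frac{X_2}{\sqrt{1-\lambda}}\Big\}.$$

Using only the first stage, with $l=n$, gives $A^\circ(\mathbf w)\ge X_1>0$. If $X_2>0$, choose $\lambda=X_1^2/(X_1^2+X_2^2)$. In either case,

$$A^\circ(\mathbf w)^2\ge X_1^2+X_2^2.\tag{15}$$

Now let $g(\theta)=A^\circ(\mathbf p+\theta(\mathbf q-\mathbf p))$ and $\ell=\|\mathbf q-\mathbf p\|_1$. At a point $\theta\in(0,1)$ where $g$ has a second-order expansion, apply (15) with $\mathbf v=\varepsilon(\mathbf q-\mathbf p)$. Comparing the terms of order $\varepsilon^2$ gives

$$0\ge\ell^2\big(\mathbb E[Z\psi(Z)]\big)^2+g(\theta)g''(\theta)\,\mathbb E[\psi(Z)^2].$$

Letting $\psi(Z)\to Z$ in mean square proves (3) for $A^\circ$.

*Semicontinuity.* Fix $\mathbf w_0$ in the relative interior of $\mathcal K$ and let

$$A(\mathbf w)=\lim_{\lambda\downarrow0}A^\circ\big((1-\lambda)\mathbf w+\lambda\mathbf w_0\big).$$

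This limit is the upper semicontinuous hull of the concave function $A^\circ$ [22, Theorem 7.5]. It is concave and has maximum $\rho$.

For concave $g\ge0$, condition (3) is equivalent to

$$-\int g\chi''\ge\ell^2\int\frac\chi g$$

for all smooth $\chi\ge0$ with compact support in $(0,1)$. Apply this to $A^\circ$ on the shifted segment, whose length is $(1-\lambda)\ell$, and let $\lambda\downarrow0$. Dominated convergence on the left and Fatou's lemma on the right show that $A$ is admissible.

*Proof of (a).* On $\mathcal K^m$ use the potential $\frac1m\sum_bA(\mathbf w^b)$, whose maximum is $\rho$. Along a segment, let $g_b$ and $\ell_b$ be the function and the length belonging to block $b$. The Cauchy–Schwarz inequality gives

$$\Big(\frac1m\sum_bg_b\Big)\Big(-\frac1m\sum_bg_b''\Big)\ge\Big(\frac1m\sum_b\ell_b\Big)^2,$$

which is (3) on $\mathcal K^m$. The stopping guarantee is (10) with $R=r_1=\rho$.

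*Proof of (b).* Choose $c>1$ and $\mathbf w$ with $A^\circ(\mathbf w)>c\sqrt V$, and let $T=\lceil V/\gamma^2\rceil$. For small $\gamma$ we have $c\gamma<1$, and there is a $T$-step scheme at $\mathbf w$ whose value $\beta$ satisfies $(1-c\gamma)\beta>c\gamma$.

Draw an independent copy of this scheme for each of the $m$ blocks. In round $t$, return the hypothesis whose loss vector on block $b$ is

$$(1-c\gamma)\mathbf D_t^b-c\gamma\mathbf 1\in[-1,1]^N.$$

Given the earlier answers and the booster's own randomness, the query is fixed and gives each block mass $1/m$. The edge therefore has conditional mean $c\gamma$ and conditional variance at most $1/m$. With probability tending to one as $m\to\infty$, all $T$ edges are at least $\gamma$.

Under the distribution $\frac1m(\mathbf W^1,\dots,\mathbf W^m)\in\mathcal K^m$, the edge of $h_t$ converges in probability to

$$c\gamma-(1-c\gamma)\,\mathbb E[\mathbf W^\top\mathbf D_t]\le c\gamma-(1-c\gamma)\beta<0.$$

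For large $m$, some outcome thus gives every hypothesis edge at least $\gamma$ on its query and negative edge under this one distribution. For that outcome, every convex combination has negative $\mathcal K^m$-margin. ∎
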